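\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title[Local friction rules for kinetic Langevin dynamics]{The Best Local Friction Rule for Kinetic Langevin Dynamics on the Line Has Worst-Case Loss $\kappa^{1/8}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lim and Tao proposed to accelerate kinetic Langevin dynamics with the friction coefficient $2\sqrt{\Hess V}$. We ask how well any friction computed from local information can do. The loss of a rule is the worst-case ratio, over strongly convex potentials with condition number at most $\kappa$, of its $\chi^2$ relaxation time to that of the best constant friction for the same potential. On the line, every local rule has loss at least of order $\kappa^{1/8}$, even if it uses all derivatives of $V$. This is sharp: the rule $s\sqrt{V''}$ has loss of order $\max\{s,\kappa^{1/4}/s\}$, so the optimal prefactor is of order $\kappa^{1/8}$. In dimension $\lceil\kappa^{1/3}\rceil$, a random polytope shows that every smooth function of the Hessian has loss at least of order $\kappa^{1/6}/\log\kappa$.
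\end{abstract}

\maketitle

\section{Introduction}
Kinetic Langevin dynamics with potential $V$ and friction coefficient $\Gamma$ is the diffusion
\begin{equation}\label{sde}
\begin{cases}
\mathrm dq_t=p_t\dd t,\\
\mathrm dp_t=-\nabla V(q_t)\dd t-\Gamma(q_t)p_t\dd t+\sqrt{2\Gamma(q_t)}\dd W_t .
\end{cases}
\end{equation}
It preserves $\pi=\mu\otimes\nu$, where $\mu\propto e^{-V}\dd q$ and $\nu$ is the standard Gaussian measure. Since $\pi$ does not depend on $\Gamma$, the friction can be chosen for speed. For convex $V$, the constant friction $\sqrt m$ gives a relaxation time of optimal order, where $m=m(V)$ is the largest number with $m\Var_\mu f\le\int|\nabla f|^2\dd\mu$ for all $f$. However, $m$ is a global quantity and is rarely known.

Lim and Tao \cite{LT}, following a proposal in \cite{TOM}, study the friction $s\sqrt{\Hess V(q)}$, which is computed at the current position. Their bound is best at $s=2$, and it gives exponential convergence when the Hessian varies slowly. We ask how far this idea extends when that restriction is dropped. Can a locally computed friction replace the knowledge of $m$, and which local choice comes closest?

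\subsection{Main Results}
Fix $0<\alpha<\beta$ with $\kappa=\beta/\alpha\ge2$. Let $\mathcal V_d$ be the set of smooth $V\colon\R^d\to\R$ with $\alpha I\preceq\Hess V\preceq\beta I$, so that $\alpha\le m(V)\le\beta$. A \emph{friction} is a smooth, positive definite matrix function with $\|\Gamma(q)\|=O(1+|q|^2)$. If $\rho_t$ denotes the law of \eqref{sde}, the relaxation time is
\[
\tau(V,\Gamma)=\inf\bigl\{t:\ \chi^2(\rho_t\Vert\pi)\le\tfrac14\chi^2(\rho_0\Vert\pi)\text{ for all }\rho_0\bigr\}.
\]
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute positive constants. It is known \cite{CLW,FLL,EL1} that
\begin{equation}\label{known}
\tau(V,\lambda I)\lesssim\frac1\lambda+\frac\lambda m\quad(\lambda>0),\qquad
\tau(V,\Gamma)\gtrsim\frac1{\sqrt m}\quad\text{for every }\Gamma .
\end{equation}

A \emph{rule} assigns a friction $\Gamma_V$ to each $V\in\mathcal V_d$. It may depend on $\alpha,\beta,d$. Its \emph{loss} is
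\[
R=\sup_{V\in\mathcal V_d}\sqrt{m(V)}\,\tau(V,\Gamma_V)
\asymp\sup_{V\in\mathcal V_d}\frac{\tau(V,\Gamma_V)}{\inf_{\lambda>0}\tau(V,\lambda I)} .
\]
The rule is \emph{local} if $\Gamma_V=\Gamma_U$ on every open set on which $V=U$. A local rule may thus use the position $q$, the value $V(q)$ and all derivatives of $V$ at $q$. A \emph{Hessian rule} has the form $\Gamma_V=G(\Hess V)$, where $G$ is a smooth map from $\{H:\alpha I\preceq H\preceq\beta I\}$ to the positive definite matrices.

\begin{theorem}\label{main1}
Let $d=1$.
\begin{enumerate}
\item[(a)] Every local rule has loss $R\gtrsim\kappa^{1/8}$.
\item[(b)] For every $s>0$, the rule $\Gamma_V=s\sqrt{\Hess V}$ has loss $R\asymp\max\{s,\kappa^{1/4}/s\}$.
\end{enumerate}
Hence $\kappa^{1/8}\sqrt{V''}$ is optimal among local rules, up to an absolute constant. Part (b) holds in every dimension, with the same constants, if the supremum defining $R$ is restricted to separable potentials $\sum_iV_i(q_i)$.
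\end{theorem}

For general potentials in high dimension, the exponent $1/8$ is out of reach of Hessian rules.

\begin{theorem}\label{main2}
Let $d=\lceil\kappa^{1/3}\rceil$. Every Hessian rule has loss $R\gtrsim\kappa^{1/6}/\log\kappa$.
\end{theorem}

The exponent $1/8$ arises as follows. Take $\beta=1$. A rule with loss $R$ cannot use friction much above $R\sqrt\alpha$ on the wide Gaussian $\alpha q^2/2$. It cannot distinguish a unit interval of that Gaussian from the flat bottom of a narrow well, for which $m\asymp1$. On this flat bottom, slow particles linger for a time $(R\sqrt\alpha)^{-1/3}$. This time must be $O(R)$, which forces $R^4\gtrsim\sqrt\kappa$.

The matching upper bound takes more work, because the friction may be almost zero on most of the well and very large on thin layers. We prove a resolvent estimate that never differentiates $\Gamma$. In Theorem~\ref{main2} the obstruction is different. The Hessian of our example is, up to $\alpha I$, typically of small rank. The friction then acts on few directions at a time, and the total energy relaxes slowly.

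Section~\ref{prelim} collects the tools. Section~\ref{upper} proves the upper bound, and Section~\ref{lower} proves the lower bounds.

\subsection{Related Work}
Cao, Lu and Wang \cite{CLW} proved the first bound in \eqref{known}. Fan, Li and Lu \cite{FLL} recovered it by the method of Dolbeault, Mouhot and Schmeiser \cite{DMS}. The second bound is the lifting obstruction of Eberle and L\"orler \cite{EL1}. Their later paper \cite{EL2} bounds relaxation times by test functions and by Wei's theorem \cite{Wei}, and we use both devices. Lemma~\ref{macro} is a resolvent form of the Bochner argument in \cite{CLW}.

Chak, Kantas, Leli\`evre and Pavliotis \cite{CKLP} optimize a constant friction matrix for the asymptotic variance. Leimkuhler and Whalley \cite{LW} study local frictions built from the force, with the aim of improving discretized samplers. Dietert, H\'erau, Hutridurga and Mouhot \cite{DHHM} prove hypocoercivity under spatially degenerate thermalization by following trajectories, as we do in Theorem~\ref{rough}. The role of slow particles is familiar from gases thermalized at a wall \cite{AG}. Intersections of random half-spaces were used by Nazarov \cite{Naz} to study Gaussian perimeter. We know of no earlier lower bound on the cost of choosing the friction locally.

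\subsection{Comparison with previous results}
Table~\ref{tab} lists the losses. On the line, the choice $s=2$ has the same worst-case loss as the constant $(\alpha\beta)^{1/4}$. Dependence on the position can improve this by a factor of order $\kappa^{1/8}$, and no local rule improves it further.

\begin{table}[ht]
\footnotesize
\caption{Worst-case loss against a constant friction tuned to $V$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Friction & Potentials & Loss\\ \hline\hline
consequence of \cite{CLW} & best constant given $\alpha,\beta$ & any $d$ & $\asymp\kappa^{1/4}$\\ \hline
Theorem~\ref{main1}(b) & $2\sqrt{\Hess V}$, as in \cite{LT} & separable & $\asymp\kappa^{1/4}$\\ \hline
Theorem~\ref{main1}(b) & $\kappa^{1/8}\sqrt{\Hess V}$ & separable & $\asymp\kappa^{1/8}$\\ \hline
Theorem~\ref{main1}(a) & any local rule & $d=1$ & $\gtrsim\kappa^{1/8}$\\ \hline
Theorem~\ref{main2} & any Hessian rule & $d=\lceil\kappa^{1/3}\rceil$ & $\gtrsim\kappa^{1/6}/\log\kappa$\\ \hline
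\end{tabular}
\end{table}

The rate in \cite{LT} is $\sqrt\alpha/2-O(\alpha^{-1/2}\kappa^2\gamma^2d)$, where $\gamma$ bounds the derivatives of $\sqrt{\Hess V}$. We assume nothing about $\gamma$, so our lower bounds limit extensions of that result and do not contradict it. They concern relaxation times and not asymptotic exponents: an estimate $\chi^2(\rho_t\Vert\pi)\le Ke^{-\lambda t}\chi^2(\rho_0\Vert\pi)$ for all $\rho_0$ requires $\lambda\le\log(4K)/\tau$. We do not determine the optimal exponent in the setting of Theorem~\ref{main2}. It lies between $1/6$ and $1/4$.

\section{Preliminaries}\label{prelim}
\begin{notation}
Norms and inner products are those of complex $L^2(\pi)$. Put $\nabla_p^*J=p\cdot J-\nabla_p\cdot J$ and
\[
E=V+\tfrac12|p|^2,\qquad T=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad S=\nabla_p^*\Gamma\nabla_p,\qquad L=T-S .
\]
Then $T$ is antisymmetric and $TE=0$. We write $D(f,g)=\int\nabla_pf\cdot\Gamma\nabla_p\bar g\dd\pi$ and $D(f)=D(f,f)$. We also set $\Pi f=\int f\dd\nu$ and $f^\perp=f-\Pi f$.
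\end{notation}

The transition semigroup $P_t$ is generated by the closure of $L$ on $\mathcal C=C_c^\infty+\mathbb C$. The usual proof that $\mathcal C$ is a core applies: if $u\perp(1-L)C_c^\infty$, then $u$ is smooth by H\"ormander's theorem, and cutoffs $\zeta_n=\zeta(E/n)$ give $\|\zeta_nu\|\le\|u\,\Gamma^{1/2}\nabla_p\zeta_n\|\to0$. On the domain of $L$,
\begin{equation}\label{diss}
D(f)=-\re\langle(L-i\omega)f,f\rangle\le\|(L-i\omega)f\|\,\|f\|\qquad(\omega\in\R).
\end{equation}
By duality, $\tau$ is the first time at which $P_t$ has norm at most $1/2$ on mean-zero functions.

\begin{proposition}[{Wei \cite[Theorem 1.3]{Wei}}]\label{wei}
Let $\Psi$ be the infimum of $\|(L-i\omega)f\|$ over $\omega\in\R$ and mean-zero $f\in\mathcal C$ with $\|f\|=1$. Then $\|P_t\|\le e^{\pi/2-\Psi t}$ on mean-zero functions. In particular $\tau\lesssim1/\Psi$.
\end{proposition}

\begin{proposition}\label{convex}
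The Poincar\'e constant $m$ of log-concave probability measures has the following properties.
\begin{enumerate}
\item[(a)] \cite{B1} On the line, $m$ is comparable to the squared maximum of the density. Equivalently, $m(V)\asymp\ell^{-2}$, where $\ell$ is the length of $\{V\le\min V+1\}$.
\item[(b)] \cite{B2} If $\mu$ is rotation invariant on $\R^d$, then $m\gtrsim d/\int|q|^2\dd\mu$.
\item[(c)] \cite[Theorems 1.5 and 5.5]{Mil} If two such measures are at total variation distance at most $1-\varepsilon$, their Poincar\'e constants agree up to a factor depending only on $\varepsilon$.
\end{enumerate}
\end{proposition}

All our lower bounds come from the next lemma.

\begin{lemma}\label{test}
Let $\phi$ be real, nonconstant and locally Lipschitz, with $\phi$ and $\nabla\phi$ of polynomial growth. If $T\phi=\nabla_p^*J+h$, then
\[
\frac1\tau\le\frac{4\|h\|}{\sqrt{\Var_\pi\phi}}+16\,\frac{D(\phi)+\|\Gamma^{-1/2}J\|^2}{\Var_\pi\phi}.
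\]
\end{lemma}
\begin{proof}
Assume that $\phi$ has mean zero and norm one, and that $\tau<\infty$. Put $a=D(\phi)^{1/2}+\|\Gamma^{-1/2}J\|$. Integration by parts gives $|\langle Lf,\phi\rangle|\le aD(f)^{1/2}+\|h\|\|f\|$ on $\mathcal C$, hence on the domain of $L$. Apply this to $P_tf$, use $\int_0^\infty D(P_tf)\dd t\le\|f\|^2/2$, and let $f\to\phi$. We obtain
\[
\tfrac12\le\langle\phi-P_\tau\phi,\phi\rangle\le a\sqrt{\tau/2}+\tau\|h\| .
\]
One of the last two terms is at least $1/4$.
\end{proof}

Taking $\phi=\phi(q)$ and $J=0$ gives $\sqrt m\,\tau\ge1/4$. Thus every rule has $R\ge1/4$.

We use one rescaling throughout. Replacing $V(q)$ and $\Gamma(q)$ by $V(q_0+\ell q)$ and $\ell\,\Gamma(q_0+\ell q)$ multiplies $\alpha,\beta,m$ by $\ell^2$ and divides $\tau$ by $\ell$. It preserves $\kappa$, the product $\sqrt m\,\tau$, and the relation $\Gamma=s\sqrt{\Hess V}$. On the line we can therefore arrange part (a) of the following assumption.

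\begin{assumption}\label{assu}
Let $d=1$, and let $V$ be smooth and strongly convex with $V''$ bounded.
\begin{enumerate}
\item[(a)] $\min V=V(0)=0$, and $\{V\le1\}$ has length one.
\item[(b)] $\max\{r^3,\,rV''\}\le\Gamma\le r^{-1}\sqrt{V''}$ for some $r\in(0,1]$.
\end{enumerate}
\end{assumption}

Under (a) we have $m\asymp1$ and $\int e^{-V}\asymp1$. Convexity also gives
\begin{equation}\label{shape}
V\le|V'|\quad\text{on }\{|q|\le1\},\qquad V\ge|q|\ \text{ and }\ |V'|>1\quad\text{on }\{|q|\ge1\}.
\end{equation}

\section{Square Root Hessian Friction Coefficient Case}\label{upper}
We show that Assumption~\ref{assu} implies $\tau\lesssim1/r$. We bound the resolvent first at $\omega=0$ and then at all frequencies. Finally we specialize to $\Gamma=s\sqrt{V''}$.

\begin{lemma}\label{macro}
Suppose that Assumption~\ref{assu}(a) holds and $\Gamma\le r^{-1}\sqrt{V''}$. For mean-zero $f\in\mathcal C$ and $\omega\in\R$,
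\[
\|f\|^2\lesssim\|f^\perp\|^2+D(f)/r+\|(L-i\omega)f\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\psi\in C_c^\infty(\R)+\mathbb C$ have $\mu$-mean zero. Put $y=-\psi''+V'\psi'+\omega^2\psi$ and $\varphi=p\psi'-i\omega\psi$. Then $(T-i\omega)\varphi=(p^2-1)\psi''-2i\omega p\psi'-y$, so
\[
\langle\Pi f,y\rangle=\langle f^\perp,(p^2-1)\psi''-2i\omega p\psi'\rangle+D(f,\varphi)+\langle(L-i\omega)f,\varphi\rangle .
\]
Bochner's identity reads
\[
\|y\|^2=\|\psi''\|^2+\|\sqrt{V''}\psi'\|^2+2\omega^2\|\psi'\|^2+\omega^4\|\psi\|^2 .
\]
It bounds the first term by $\sqrt2\,\|f^\perp\|\|y\|$. Moreover $\|\varphi\|^2=\langle y,\psi\rangle\le\|y\|^2/m$, and $D(\varphi)\le r^{-1}\|\psi'\|\,\|\sqrt{V''}\psi'\|\lesssim\|y\|^2/r$. The functions $y$ are dense among mean-zero functions in $L^2(\mu)$, and the claim follows.
\end{proof}

For $\eta>0$ put $\nu_\eta=e^{-\eta p^2/2}\nu$. Let $a_\eta(q)$ be the average of $f(q,\cdot)$ with respect to $p^2\nu_\eta$, and set $u_\eta=f-a_\eta$. This average is chosen so that its derivative drops out of the next estimate.

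\begin{lemma}\label{mult}
Let $d=1$ and $f\in\mathcal C$. Put $\lambda=1+\eta$ and $B=D(f)+\|Lf\|\|f^\perp\|$. For each $q$,
\begin{equation}\label{gauss}
\int|u_\eta|^2\dd\nu_\eta\le3\int|f^\perp|^2\dd\nu,\qquad
\int(1+\lambda p^2)|u_\eta|^2\dd\nu_\eta\le\frac{13}\lambda\int|\partial_pf|^2\dd\nu .
\end{equation}
If $M=w(q)\,p\,e^{-\eta p^2/2}$, with $w$ real, bounded and locally Lipschitz, then
\begin{equation}\label{multiplier}
\int|u_\eta|^2\,TM\dd\pi\le C\eta^{-1/2}\|w\|_\infty B .
\end{equation}
\end{lemma}
\begin{proof}
Take expectations under $N(0,1/\lambda)$, which is proportional to $\nu_\eta$. We have $a_\eta-\mathbb Ef=\operatorname{Cov}(f,\lambda p^2)$, so $\mathbb E|u_\eta|^2\le3\Var f\le3\lambda^{-1}\mathbb E|\partial_pf|^2$. Integration by parts gives $\mathbb E\lambda p^2|u_\eta|^2\le2\mathbb E|u_\eta|^2+4\lambda^{-1}\mathbb E|\partial_pf|^2$. Since $\nu_\eta\le\nu$, this proves \eqref{gauss}.

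Next, $Tu_\eta=Sf+Lf-pa_\eta'$, and $\int pM\bar u_\eta\dd\nu=0$ by the definition of $a_\eta$. Hence
\[
\int|u_\eta|^2\,TM\dd\pi=-2\re\bigl(D(f,Mu_\eta)+\langle Lf,Mu_\eta\rangle\bigr).
\]
We have $\eta M^2+|\partial_pM|^2\lesssim\|w\|_\infty^2e^{-\eta p^2/2}$. By \eqref{gauss}, $D(Mu_\eta)\lesssim\eta^{-1}\|w\|_\infty^2D(f)$ and $\|Mu_\eta\|^2\lesssim\eta^{-1}\|w\|_\infty^2\|f^\perp\|^2$. The Cauchy--Schwarz inequality gives \eqref{multiplier}.
\end{proof}

\begin{theorem}\label{zero}
Under Assumption~\ref{assu}, $r\|f\|\lesssim\|Lf\|$ for every mean-zero $f$ in the domain of $L$.
\end{theorem}
\begin{proof}
We may take $f\in\mathcal C$. Let $\delta\in(0,1]$ and $\hat q=\max\{-1,\min\{q,1\}\}$. Let $\sigma$ be the odd function that is $0$ on $[0,\frac14]$, $1$ on $[1,\infty)$, and affine in between. The lower bound on $\Gamma$ enters through
\begin{equation}\label{twofric}
\int(V''+r^2)|\partial_pf|^2\dd\pi\le2D(f)/r .
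\end{equation}

First, we treat speeds of order $2^{-j}$, for $j\ge0$. Put $\theta=4^j$, $z=\theta|V'|$ and
\[
M=\theta\bigl(\hat q-2\sigma(\theta V'/\delta)\bigr)\,p\,e^{-\theta E}.
\]
Since $TE=0$ and $qV'\ge0$,
\[
TM\ge\bigl(\theta p^2\one_{|q|<1}+z\bigr)e^{-\theta E}
-\Bigl(2z\one_{z<\delta}+\frac3\delta\theta^2p^2V''\one_{\delta/4<z<\delta}\Bigr)e^{-\theta p^2/2}.
\]
Define $X_j(q)=\int(\theta p^2\one_{|q|<1}+z)e^{-\theta E}|u_\theta|^2\dd\nu$. As $j$ varies, the sets $\{\delta/4<z<\delta\}$ are disjoint, and $\sum_jz\one_{z<\delta}\le4\delta/3$. Lemma~\ref{mult} with $\eta=\theta$, together with \eqref{twofric}, therefore gives
\begin{equation}\label{slow}
\sum_{j=0}^N\int X_j\dd\mu\lesssim\delta\|f^\perp\|^2+\frac{D(f)}{\delta r}+2^NB\qquad\text{for every }N\ge0 .
\end{equation}

Second, we treat the remaining speeds and the tails of $V$. Take $\eta=r^2$ and
\[
w=\frac{\hat q-2\sigma(V'/\delta)}{\max\{1,|V'|\}} .
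\]
Then $|w|\le2$, $w'\ge\one_{|V'|<1}-3V''/\delta$, and $\one_{|V'|\ge1}-\delta\le-wV'\le2$. The multiplier of Lemma~\ref{mult} satisfies
\[
TM=\bigl(w'p^2-wV'(1-r^2p^2)\bigr)e^{-r^2p^2/2}.
\]
Define $Y(q)=\int(p^2\one_{|V'|<1}+\one_{|V'|\ge1})|u_{r^2}|^2\dd\nu_{r^2}$. Lemma~\ref{mult} and \eqref{twofric} give
\begin{equation}\label{fast}
\int Y\dd\mu\lesssim\delta\|f^\perp\|^2+\frac{D(f)}{\delta r}+\frac Br .
\end{equation}

Third, we join the scales. Choose $N$ with $2^{-N}\le r<2^{1-N}$, and put $F(q)=r^2\int|\partial_pf|^2\dd\nu$. We claim that for each $q$,
\begin{equation}\label{join}
\int|f^\perp|^2\dd\nu\lesssim Y+F+\sum_{j=0}^NX_j .
\end{equation}
As $r\le1$, we have $|a_{r^2}-\Pi f|^2\lesssim\int|f^\perp|^2\dd\nu$, and hence $r^2\int p^2|u_{r^2}|^2\dd\nu\lesssim F$. Since $1\le e^{-r^2p^2/2}+r^2p^2/2$, the left side of \eqref{join} is at most $\int|u_{r^2}|^2\dd\nu_{r^2}+CF$. It remains to bound $\int_{|p|\le1}|u_{r^2}|^2\dd p$ when $|V'(q)|<1$.

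In that case, let $n$ be the largest $j\le N$ with $4^j|V'(q)|\le1$. By \eqref{shape}, $|q|<1$ and $4^jV(q)\le1$ for $j\le n$. Set
\[
A_j=\{2^{-j-1}\le|p|\le2^{1-j}\}\quad(-1\le j<n),\qquad A_n=\{|p|\le2^{1-n}\}.
\]
Put $c_{-1}=a_{r^2}$ and $c_j=a_{4^j}$ for $j\ge0$, and let $b_j=\int_{A_j}|f-c_j|^2\dd p$. Then $b_{-1}\lesssim Y$, and $b_j\lesssim X_j$ for $0\le j<n$. If $n<N$, then $4^n|V'|>1/4$, so $b_n\lesssim X_n$. If $n=N$, then $b_n\lesssim F$ by \eqref{gauss}. Integrating over $A_j\cap A_{j-1}$ gives $2^{-j}|c_j-c_{j-1}|^2\le b_j+b_{j-1}$. Therefore
\[
2^{-j/2}|c_j-c_{-1}|\le\sum_{i=0}^j2^{-(j-i)/2}(b_i+b_{i-1})^{1/2}.
\]
Young's convolution inequality now yields
\[
\int_{|p|\le1}|f-c_{-1}|^2\dd p\lesssim\sum_{j=0}^n\bigl(b_j+2^{-j}|c_j-c_{-1}|^2\bigr)\lesssim\sum_{j=-1}^nb_j ,
\]
which proves \eqref{join}.

Integrate \eqref{join}, use \eqref{twofric}--\eqref{fast}, and take $\delta$ to be a small absolute constant. This gives $\|f^\perp\|^2\lesssim B/r$. By \eqref{diss} and Lemma~\ref{macro}, $\|f\|^2\lesssim\|Lf\|\|f\|/r+\|Lf\|^2$, and the theorem follows.
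\end{proof}

It remains to exclude slowly decaying oscillations.

\begin{theorem}\label{rough}
Under Assumption~\ref{assu}, $\tau(V,\Gamma)\lesssim1/r$.
\end{theorem}
\begin{proof}
By Proposition~\ref{wei} it suffices to prove $\Psi\gtrsim r$. If this fails, there is a sequence of $(V,\Gamma,r)$ satisfying Assumption~\ref{assu}, with frequencies $\omega$ and mean-zero $f\in\mathcal C$, such that
\[
\|f\|=1,\qquad g=(L-i\omega)f,\qquad\|g\|=o(r),\qquad D(f)=o(r).
\]
We omit the index of the sequence.

\emph{Step 1: the modulus of $f$.} Put $w=(r-L)^{-1}(r|f|+|g|)$. Since $f=(r+i\omega-L)^{-1}(rf-g)$ and $P_t$ preserves positivity, $|f|\le w$. Also $\|w\|\le1+o(1)$, so $\|w-|f|\|^2\le\|w\|^2-1\to0$. Hence $Lw=r(w-|f|)-|g|$ has norm $o(r)$. By Theorem~\ref{zero}, $w$ is within $o(1)$ of its mean. Consequently
\begin{equation}\label{modulus}
\bigl\||f|-1\bigr\|\to0 .
\end{equation}

\emph{Step 2: small frequencies.} Suppose that $\omega\to0$ along a subsequence. Then $\|Lf\|\to0$, and \eqref{slow} with $N=0$ and arbitrary $\delta$ gives $\int X_0\dd\mu\to0$. By \eqref{shape}, the weight in $X_0$ is at least $\min\{p^2,1\}e^{-E}$, and the laws of $E$ under $\pi$ are tight. Thus $f-a_1(q)\to0$ in probability. So does $f(q,p)-f(q,p')$, where $p'$ is an independent copy of $p$. By \eqref{modulus} this difference also tends to zero in $L^2$, which means $\|f^\perp\|\to0$. Lemma~\ref{macro} gives $\|f\|\to0$, a contradiction.

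We may therefore assume $|\omega|\ge\omega_0>0$. In the rest of the proof, constants may depend on $\omega_0$.

\emph{Step 3: the phase of $f$.} Let $I=[a,b]=\{V\le1,\ |V'|\le4\}$. The total variation of $V$ on $\{V\le1\}$ is $2$, so $1/2\le|I|\le1$. By convexity, $V'(b)$ and $-V'(a)$ lie in $[1,4]$. Assumption~\ref{assu}(b) then gives $2r\le\int_I\Gamma\le3/r$. On $I\times[-4,4]$ the density of $\pi$ is comparable to $1$. Let $e(q)$ and $g_1(q)$ be the norms of $\partial_pf(q,\cdot)$ and $g(q,\cdot)$ in $L^2([-4,4],\mathrm dp)$. Then
\begin{equation}\label{small}
\int_I\Gamma e^2\dd q=o(r),\qquad\int_I(\Gamma e^2+\Gamma e+g_1)\dd q=o(1).
\end{equation}
Hence there are points $q_*\in I$ with $e(q_*)\to0$. With $c_*=f(q_*,0)$, we have $f(q_*,p)=c_*+o(1)$ uniformly for $|p|\le4$.

Let $\psi(E)=\psi_0(E-V(q_*))$, where $\psi_0$ is a fixed nonzero real bump function. Let $I'\subset I$ be an interval containing $q_*$. Assume that the speed $v(q,E)=\sqrt{2(E-V(q))}$ lies in $[\frac25,4]$ on $I'\times\operatorname{supp}\psi$, and define the travel time $t(q,E)=\int_{q_*}^qv^{-1}\dd q'$. We claim that $|c_*|\to1$ and that, uniformly for $q\in I'$,
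\begin{equation}\label{phase}
\int\bigl|f(q,\pm v)-c_*e^{\pm i\omega t}\bigr|^2\psi^2\dd E\to0,\qquad
x(q):=|\omega|\,|q-q_*|\le Ce(q)+o(1).
\end{equation}

We treat $p=v$; the other sign is the same. In the variables $(q,E)$ we have $T=v\partial_q$. For $z\in\mathbb C$, the function $\phi=ze^{i\omega t}$ solves $T\phi=i\omega\phi$. Since $\partial_Et=-\int_{q_*}^qv^{-3}\dd q'$, it satisfies $|\partial_p\phi|\asymp|z|x$ and $|\partial_p^2\phi|\lesssim|z|x(1+x)$. Put $Q(q)=\int|f-\phi|^2\psi^2\dd E$. Then $Q'=2\re\int_{p>0}\overline{(f-\phi)}(Sf+g)\psi^2\dd p$, and one integration by parts gives
\begin{equation}\label{flux}
|Q'|\lesssim\Gamma e\bigl(e+|z|x+\sqrt Q\bigr)+g_1\sqrt Q .
\end{equation}

First take $z=0$, $I'=I$ and $\operatorname{supp}\psi_0\subset[2,3]$. By \eqref{small} and \eqref{flux}, the oscillation of $Q$ on $I$ is $o(1)(1+\sup Q)$. By \eqref{modulus}, its average on $I$ tends to $\int\psi_0^2$. Hence so does $Q(q_*)$, and $|c_*|\to1$.

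Now take $z=c_*$ and any admissible $I'$ and $\psi_0$. The identity
\[
\int|\partial_p\phi|^2\psi^2\dd p=\int\partial_pf\,\partial_p\bar\phi\,\psi^2\dd p+\int(f-\phi)\,\partial_p(\psi^2\partial_p\bar\phi)\dd p
\]
gives $x\lesssim e+(1+x)\sqrt Q$. Wherever $Q$ is below a small fixed constant, we get $x\lesssim e+\sqrt Q$, and \eqref{flux} becomes $|Q'|\lesssim\Gamma e^2+\Gamma e+g_1$. Since $Q(q_*)\to0$, continuity and \eqref{small} show that $Q\to0$ uniformly on $I'$. This proves \eqref{phase}.

\emph{Step 4: a turning point.} After the reflection $(q,p)\mapsto(-q,-p)$ if necessary, $b-q_*\ge1/4$. Put $q_1=q_*+1/200$ and $k=V'(b)\in[1,4]$. By \eqref{phase} with $I'=I$, eventually $|\omega|\lesssim e$ on $[q_1,b]$. As $rV''\le\Gamma$, \eqref{small} gives $\omega^2\int_{q_1}^bV''\to0$. We obtain
\begin{equation}\label{affine}
|\omega|\sup_{[q_1,b]}|V'-k|\to0,\qquad|\omega|\int_{q_1}^b\Gamma e\dd q\to0 .
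\end{equation}
On $[q_*,q_1]$ we have $|V-V(q_*)|\le1/50$. Together with \eqref{affine}, this shows that eventually $V(b)-V(q_*)>1/5$.

Choose $\operatorname{supp}\psi_0=[\frac1{10},\frac15]$ and $I'=[q_*,q_1]$. Then $v\in[\frac25,\frac23]$ on $I'\times\operatorname{supp}\psi$, so \eqref{phase} applies. On $\operatorname{supp}\psi$ define
\[
\Theta(E)=t(q_1,E)+\frac{v(q_1,E)}k,\qquad\text{so that}\qquad
\Theta'=\frac1{k\,v(q_1,E)}-\int_{q_*}^{q_1}\frac{\mathrm dq}{v^3}\in\Bigl[\frac14,\frac52\Bigr].
\]
Let $h=\psi(E)^2\sin(\omega\Theta(E))\,e^{i\omega p/k}$. Within $\{q\ge q_1\}$ it is supported in $[q_1,b)\times(-4,4)$. It satisfies $|h|\lesssim1$, $|\partial_ph|\lesssim|\omega|$, and
\[
T(fh)=h\,(Sf+g)+i\omega(1-V'/k)fh .
\]
Integrate this identity over $\{q\ge q_1\}$ with respect to $\mathrm dq\,\mathrm dp$. The right side tends to zero by \eqref{affine}, after one integration by parts in the term $hSf$. By \eqref{phase}, the left side equals
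\[
-\int p\,(fh)(q_1,p)\dd p=-2ic_*\int\psi^2\sin^2(\omega\Theta)\dd E+o(1).
\]
The last integral is bounded away from zero, because $|\omega|\ge\omega_0$ and $\Theta'\asymp1$. This contradicts $|c_*|\to1$.
\end{proof}

\begin{corollary}\label{cor}
For every separable $V\in\mathcal V_d$ and every $s>0$,
\[
\sqrt{m(V)}\;\tau\bigl(V,s\sqrt{\Hess V}\bigr)\lesssim\max\{s,\kappa^{1/4}/s\}.
\]
\end{corollary}
\begin{proof}
The coordinates evolve independently. Hence $\tau$ is the largest of their relaxation times, and $m$ is the smallest of their Poincar\'e constants. It suffices to treat $d=1$. Rescale so that Assumption~\ref{assu}(a) holds; then $\beta\ge m\asymp1$. Put $r=\min\{1/s,\,s\kappa^{-1/4}\}\le1$, so that $\Gamma\le r^{-1}\sqrt{V''}$.

If $\alpha\beta\ge1$, then $\Gamma\ge s\sqrt\alpha\ge s\kappa^{-1/4}\ge r$, and so $\|f^\perp\|^2\le D(f)/r$. Lemma~\ref{macro} and \eqref{diss} give $\Psi\gtrsim r$, and Proposition~\ref{wei} applies.

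If $\alpha\beta<1$, then $\sqrt\beta<\kappa^{1/4}$, and so $\Gamma\ge sV''/\sqrt\beta\ge rV''$. Moreover
\[
\Gamma\ge s\sqrt\alpha\gtrsim s\kappa^{-1/2}=s^{-1}(s\kappa^{-1/4})^2\ge r^3 .
\]
Theorem~\ref{rough} applies with $cr$ in place of $r$.
\end{proof}

\section{Comparison with tuned constant friction}\label{lower}
Quadratic potentials already determine the first row of Table~\ref{tab}. For $\Gamma=\lambda I$, apply Lemma~\ref{test} to $V=\alpha|q|^2/2$ with $\phi=q_1$ and $J=\nabla_q\phi$. Apply it also to $V=\beta|q|^2/2$ with $\phi=E$. This gives
\begin{equation}\label{quad}
\sqrt m\,\tau\ge\frac\lambda{16\sqrt\alpha}\qquad\text{and}\qquad\sqrt m\,\tau\ge\frac{\sqrt\beta}{16\lambda},
\end{equation}
respectively. Every constant rule therefore has $R\gtrsim\kappa^{1/4}$, and $\lambda=(\alpha\beta)^{1/4}$ attains this order by \eqref{known}.

\subsection{Case of local rules on the line}
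\begin{proof}[Proof of Theorem~\ref{main1}(a)]
Rescale so that $\beta=1$ and $\alpha=1/\kappa$, and assume $R<\infty$. Let $U=\alpha q^2/2$ and $A=\int_0^{\sqrt\kappa}\Gamma_U\dd q$. Apply Lemma~\ref{test} to $U$ with
\[
\phi(q)=\int_0^q\Gamma_U\one_{[0,\sqrt\kappa]}\dd q',\qquad J=\phi',\qquad h=0 .
\]
Then $\Var\phi\gtrsim A^2$, $D(\phi)=0$ and $\|\Gamma_U^{-1/2}J\|^2\le\sqrt\alpha A$. Hence $\sqrt\alpha/R\lesssim\sqrt\alpha/A$, that is, $A\lesssim R$. Some open unit interval $I\subset[0,\sqrt\kappa]$ therefore satisfies $\int_I\Gamma_U\lesssim R\sqrt\alpha$.

Choose a smooth $V$ that equals $U$ on $I$, with $0\le V''-\alpha\le1/2$ everywhere and $V''-\alpha=1/2$ at distance at least $1$ from $I$. Then $V\in\mathcal V_1$. Since $V''\ge1/2$ outside an interval of length $3$, Proposition~\ref{convex}(a) gives $m(V)\gtrsim1$. By locality, $\Gamma_V=\Gamma_U$ on $I$.

For $0<v\le1$ put $\phi=\zeta(q)\,\xi(p/v)$. Here $\zeta\in C_c^\infty(I)$ is a translate of a fixed bump function, and $\xi\in C_c^\infty(-1,1)$ is fixed, odd and nonzero. On $I$ we have $|V'|\le\sqrt\alpha$, so the density of $\pi$ varies by a bounded factor on the support of $\phi$. Lemma~\ref{test} with $J=0$ gives
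\[
\frac1R\lesssim\frac1{\tau(V,\Gamma_V)}\lesssim v+\frac{\sqrt\alpha}v+\frac{R\sqrt\alpha}{v^2}\lesssim v+\frac{R\sqrt\alpha}{v^2},
\]
where we used $R\ge1/4$. Taking $v=c/R$ with $c$ small yields $R^4\gtrsim\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}(b)]
The upper bound is Corollary~\ref{cor}, and \eqref{quad} gives $R\ge s/16$. For the remaining bound, rescale so that $\beta=1/\alpha=\sqrt\kappa$. Let $\zeta$ be smooth and even with $\one_{[-1,1]}\le\zeta\le\one_{[-2,2]}$. Define $V$ by $V(0)=V'(0)=0$ and
\[
V''(q)=\alpha+(\beta-\alpha)\zeta(\beta q).
\]
Since $|V'|\ge1$ for $|q|\ge1$, we have $m(V)\gtrsim1$. Since $|V'|\le3$ on $[-1,1]$, the density of $\mu$ is bounded by an absolute constant. The energy satisfies $TE=0$, $\Var E\ge1/2$, and
\[
D(E)=\int s\sqrt{V''}\dd\mu\lesssim s\bigl(\sqrt\alpha+\beta^{-1/2}\bigr)=2s\kappa^{-1/4}.
\]
Lemma~\ref{test} gives $R\gtrsim\kappa^{1/4}/s$. In dimension $d$, take the sum of $d$ copies of $V$.
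\end{proof}

\subsection{Case of Hessian rules in high dimension}
Rescale so that $\beta=2$ and $\alpha=2/\kappa$, and let $d=\lceil\kappa^{1/3}\rceil$. Since $R\ge1/4$, we may assume that $\kappa$ is large. We first build a piecewise quadratic potential that confines like a ball of radius $d$, although few directions are stiff at a typical point.

\begin{lemma}\label{poly}
There are $V\in C^{1,1}(\R^d)$, finitely many disjoint open cells covering $\R^d$ up to a null set, and a $1$-Lipschitz function $\delta\colon\R^d\to[0,1]$ vanishing outside the cells, with the following properties. On each cell $V$ is quadratic, $0\preceq\Hess V-\alpha I\preceq I$, and $\Hess V-\alpha I$ has rank at most $k$, where the integer $k$ depends on the cell. With $\Delta=\min\{\kappa,1/\delta\}$,
\[
m(V)\gtrsim1/d,\qquad\int k\,\Delta\dd\mu\lesssim\log\kappa .
\]
\end{lemma}
\begin{proof}
Let $(u_i)$ be a Poisson process of uniform intensity on the unit sphere. Put $z_i(x)=u_i\cdot x-d/30$ and
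\[
\Phi(x)=\frac12\sum_iz_i(x)_+^2,\qquad V(q)=\frac\alpha2|q|^2+\min_x\Bigl\{\Phi(x)+\frac12|q-x|^2\Bigr\}.
\]
The minimizer $x(q)$ is a $1$-Lipschitz homeomorphism, with piecewise affine inverse $q=x+\nabla\Phi(x)$. The cells are the images of the cells of the hyperplane arrangement $\{z_i=0\}$. Define $k=\#\{i:z_i>0\}$ and $\delta=\min\{1,\min_i|z_i|\}$, both evaluated at $x(q)$.

On a cell, $\Hess V-\alpha I=K(I+K)^{-1}$ with $K=\sum_{z_i>0}u_iu_i^\top$. This gives the claims about the Hessian. Hadamard's inequality, applied to the Gram matrix, gives $\det(I+K)\le2^k$. Also $|q|\ge|x|$, because $x\cdot\nabla\Phi\ge0$. Hence
\begin{equation}\label{change}
e^{-V(q)}\dd q\le2^ke^{-\Phi(x)}e^{-\alpha|x|^2/2}\dd x .
\end{equation}

For $|x|=\rho$, the numbers $z_i(x)$ form a Poisson process with density
\[
n_\rho(z)=\frac\Lambda\rho\Bigl(1-\frac{(d/30+z)^2}{\rho^2}\Bigr)_+^{(d-3)/2}.
\]
Choose the intensity so that $n_d(0)=1$. Differentiating $\log n_\rho(z)$ shows the following for large $d$.
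\begin{enumerate}
\item[(i)] For $z\ge-1$, $n_\rho(z)$ is nonincreasing in $z$, and nondecreasing in $\rho$ for $\rho\le2d$. Also $n_d(z)\lesssim e^{-cz}$ there.
\item[(ii)] For $\rho\ge d$ and $-1\le z\le10$, we have $|\partial_z\log n_\rho|\le1/20$.
\item[(iii)] We have $n_{d+y}(0)\ge e^{cy}$ for $0\le y\le d$, and $n_{d+y}(0)\ge e^{cd}d/y$ for $y\ge d$.
\end{enumerate}

Put $F=4^ke^{-\Phi(x)}$, so that $\mathbb EF=\exp\int_0^\infty(4e^{-z^2/2}-1)\,n_\rho(z)\dd z$. For $\rho\le d$, (i) gives $\mathbb EF\lesssim1$ and $\mathbb P(k=0)\gtrsim1$. For $\rho\ge d$, (i) and (ii) give
\[
\log\mathbb EF\le\bigl(2\sqrt{2\pi}-20(1-e^{-1/2})\bigr)n_\rho(0)\le-2n_\rho(0).
\]
We have $\Delta\le1+\sum_i\min\{\kappa,|z_i|^{-1}\}\one_{|z_i|<1}$, and adding a point multiplies $F$ by at most $4$. The Mecke formula therefore gives $\mathbb E[F\Delta]\le(1+Cn_\rho(-1)\log\kappa)\,\mathbb EF$. Thus both $\mathbb EF$ and $\mathbb E[F\Delta]/\log\kappa$ are $O(1)$ for $\rho\le d$, and $O(e^{-n_\rho(0)})$ for $\rho\ge d$.

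Let $Z_0=\int_{|x|\le d}e^{-\alpha|x|^2/2}\dd x$. Polar coordinates and $(1+y/d)^{d-1}\le e^y$ give
\[
\int_{|x|\ge d}e^{-n_{|x|}(0)-\alpha|x|^2/2}\dd x\le Z_0\int_0^\infty e^{y-n_{d+y}(0)-\alpha y^2/2}\dd y\lesssim Z_0 .
\]
In the last step we used (iii) for $y\le4/\alpha$, noting that $4/\alpha\le2d^3$, and we used $\alpha y^2/2\ge2y$ for larger $y$. Put $Z=\int e^{-V}\dd q$. By \eqref{change} and $k\le2^k$,
\[
\mathbb EZ\lesssim Z_0,\qquad\mathbb E\int k\Delta\,e^{-V}\dd q\lesssim Z_0\log\kappa .
\]

The variable $X=\int_{|x|\le d}\one_{k=0}\,e^{-\alpha|x|^2/2}\dd x$ satisfies $X\le Z_0$ and $\mathbb EX\gtrsim Z_0$. So $X\gtrsim Z_0$ with probability bounded below. By Markov's inequality, some realization satisfies
\[
X\gtrsim Z_0,\qquad Z\lesssim Z_0,\qquad\int k\Delta\,e^{-V}\dd q\lesssim Z_0\log\kappa .
\]
Fix it. Where $k=0$ we have $q=x$ and $V=\alpha|q|^2/2$. Hence $Z\ge X$, which gives $\int k\Delta\dd\mu\lesssim\log\kappa$.

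Finally, let $\mu_0$ be the Gaussian $N(0,I/\alpha)$ conditioned on $\{|q|\le d\}$. The total variation distance between $\mu$ and $\mu_0$ is at most $1-X/\max\{Z,Z_0\}\le1-c$. Parts (b) and (c) of Proposition~\ref{convex} give $m(V)\gtrsim1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
We may assume $R\le\kappa^{1/6}$. First consider a quadratic potential in $\mathcal V_d$ with Hessian $H$. It has $\tau\le R/\sqrt\alpha$. Lemma~\ref{test} with $\phi=y\cdot q$ and $J=y$, for all $y\in\R^d\setminus\{0\}$, gives $G(H)^{-1}\succeq\frac{\sqrt\alpha}{16R}H^{-1}$. Equivalently,
\[
G(H)\preceq\gamma_0H/\alpha,\qquad\gamma_0=16R\sqrt\alpha\le1 .
\]
In particular $G(H)\preceq\kappa I$. If $H-\alpha I$ has rank at most $k$, the min--max principle shows that at most $k$ eigenvalues of $G(H)$ exceed $\gamma_0$.

Now take $V$ from Lemma~\ref{poly}, and let $\Gamma=G(\Hess V)$. We use the energy as a test function, after removing the kinetic energy of the strongly damped directions. On each cell, choose orthonormal coordinates in which $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, and define
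\[
\zeta_j=\one_{\gamma_j>1}\min\{1,\gamma_j\delta(q)\},\qquad\phi=E-\frac12\sum_j\zeta_j\,(p_j^2-1).
\]
The correction vanishes on the boundaries of the cells, so $\phi$ is locally Lipschitz. At most $k$ of the $\zeta_j$ are nonzero, and $\gamma_j\one_{\gamma_j\delta<1}\le\Delta$. Since $\Delta\ge1$,
\[
\Var_\pi\phi\ge\frac12\int(d-k)\dd\mu\ge\frac d4,\qquad
D(\phi)=\int\sum_j\gamma_j(1-\zeta_j)^2\dd\mu\le d\gamma_0+\int k\Delta\dd\mu .
\]
A direct computation gives $T\phi=\nabla_p^*J$, where
\[
J_j=\zeta_j\,\partial_{q_j}V-\tfrac12\bigl((p\cdot\nabla\zeta_j)\,p_j+\partial_{q_j}\zeta_j\bigr).
\]
This component vanishes unless $\gamma_j>1$, and $|\nabla\zeta_j|^2/\gamma_j\le\Delta$ almost everywhere. Moreover $\int|\nabla V|^2\dd\mu=\int\operatorname{tr}\Hess V\dd\mu\le\alpha d+\int k\dd\mu$. Therefore
\[
\|\Gamma^{-1/2}J\|^2\lesssim\int\bigl(|\nabla V|^2+k\Delta\bigr)\dd\mu\lesssim\log\kappa .
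\]

To obtain a smooth potential, let $V_\varepsilon\in\mathcal V_d$ be the convolution of $V$ with an even, compactly supported mollifier of width $\varepsilon$. Then $V_\varepsilon\to V$ and $\nabla V_\varepsilon\to\nabla V$ uniformly, so $m(V_\varepsilon)\to m(V)$. The matrices $G(\Hess V_\varepsilon)^{\pm1}$ are uniformly bounded and converge to $\Gamma^{\pm1}$ on the cells. Apply Lemma~\ref{test} to $V_\varepsilon$, with the same $\phi$ and $J$ and with $h=(\nabla V-\nabla V_\varepsilon)\cdot\nabla_p\phi$. As $\varepsilon\to0$, dominated convergence gives
\[
\frac1{R\sqrt d}\lesssim\frac{\sqrt{m(V)}}R\lesssim\frac R{\sqrt\kappa}+\frac{\log\kappa}d .
\]
Hence $R\gtrsim\min\{(\kappa/d)^{1/4},\,\sqrt d/\log\kappa\}\gtrsim\kappa^{1/6}/\log\kappa$.
\end{proof}

\end{document}
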